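# Robust Low-Rank Subspace Segmentation with Uniqueness and Spectral Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ni, Sun, Yuan, Yan and Cheong proved that noiseless Low-Rank Representation (LRR) has a unique minimizer, that this minimizer is an orthogonal projector, and hence that a positive semidefinite constraint (LRR-PSD) changes nothing. They left open what survives in the robust $\ell_{2,1}$ model. We extend their theorem to that model, with no assumption on the data. The minimizer is unique for every regularization parameter outside an explicit finite set. Every minimizer has a canonical form, and its operator norm is at most $\frac2\pi\ln\min\{r,1+\ln\kappa\}+O(1)$, where $r$ and $\kappa$ are the rank and condition number of the data. Real eigenvalues of either sign attain this bound up to an additive constant. The singular values of the data force the spectrum into $[0,1]$ if and only if they are all equal. Finally, the equivalence with LRR-PSD fails in the robust model: the semidefinite constraint raises the worst-case eigenvalue from order $\ln r$ to order $r$.

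## I. Introduction

This paper concerns the affinity matrix that LRR [1] learns in order to segment data drawn from a union of subspaces. The question is the following.

**Problem 1 (Robust Affinity Learning).** Given data $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ and $\lambda>0$, consider

$$\text{(R-LRR)}\qquad \min_{Z\in\mathbb R^{n\times n}}\ \|Z\|_*+\lambda\|X-XZ\|_{2,1},$$

and the problem R-LRR-PSD obtained by adding the constraint $Z\succeq0$. Decide when R-LRR has a unique minimizer, which spectra its minimizers can have, and when the two problems agree.

For the noiseless problem

$$\text{(LRR)}\qquad \min_Z\ \|Z\|_*\quad\text{s.t.}\quad X=XZ,$$

all three questions are answered by the main theorem of Ni et al. [2, Theorem 6]: the unique minimizer is an orthogonal projector of the same rank as $X$. In experiments with the robust models, those authors observed spectra inside $[0,1]$ and nearly symmetric minimizers. They posed an explanation as an open problem.

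### A. Prior Work on the Minimizers of LRR

The noiseless theorem was obtained concurrently by Wei and Lin [3]. Liu et al. [4] extended it to general dictionaries, and Yu and Schuurmans [5] showed that the same projector is optimal for every unitarily invariant norm. Fadili, Nghia and Phan [6] proved that the noiseless solution is a strong minimizer.

With noise, explicit solutions are known when the loss is unitarily invariant on both sides [5], [7]. The most general such reduction that we know is due to Deng, Li and Zhang [8]. These results diagonalize the problem, so they do not cover the $\ell_{2,1}$ loss.

For that loss, Liu, Xu and Yan [9] identify the column space of every minimizer under incoherence and outlier assumptions, while noting that there may be several minimizers. General uniqueness criteria for nuclear norm problems, such as those of Hoheisel and Paquette [10], are conditions to be checked at a given solution. We know of no earlier result for R-LRR that gives uniqueness or sharp spectral bounds for arbitrary data.

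### B. This Investigation and Its Contributions

We show that the optimality conditions of R-LRR reduce to a single relation among $r\times r$ matrices, and that every strictly feasible solution of this relation comes from actual data. Spectral questions then become questions about triangular truncation. Here we borrow Kahan's treatment of matrices with real spectrum [11], Mathias's estimate for the sign multiplier [12], and the classical sawtooth Toeplitz example.

There are three contributions:

1. Theorem 4 extends the uniqueness statement and spectral description of [2] to R-LRR, and contains the noiseless theorem as a special case.
2. Theorem 10 shows that the exceptional parameters, the canonical form and the constant $2/\pi$ are sharp.
3. Theorem 11 shows where the equivalence with LRR-PSD ends and how badly it can fail.

## II. Robust Low-Rank Subspace Segmentation with Uniqueness and Spectral Guarantees

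We first fix notation and recall two facts about the nuclear norm. We then state and prove the main theorem, establish its sharpness, and turn to the semidefinite model.

### A. Notation and Preliminaries

*1) Summary of notation.* The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The norm $\|\cdot\|_{2,1}$ is the sum of the Euclidean lengths of the columns, and $\langle P,Q\rangle=\operatorname{tr}(P^\top Q)$. The relations $\succeq$ and $\succ$ include symmetry.

Throughout, $X\ne0$ has rank $r$ and thin SVD $X=U\Sigma V^\top$. Put

$$\kappa=\frac{\max_i\sigma_i}{\min_i\sigma_i},\qquad A=\Sigma^{-2}=\operatorname{Diag}(a_1,\dots,a_r),\qquad \lambda_0=\max_j\|\Sigma^{-1}V^\top e_j\|.$$

Define the countable set

$$\Lambda(\Sigma)=\Big\{\Big(\frac1m\sum_{i\in\mathcal I}a_i\Big)^{1/2}:\ \emptyset\ne\mathcal I\subseteq\{1,\dots,r\},\ m\in\mathbb N,\ m\ge|\mathcal I|\Big\},$$

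and let $\Lambda_n(\Sigma)$ be the finite subset obtained with $m\le n$. Both robust problems have minimizers, since their objectives are continuous and coercive.

*2) Two facts about the nuclear norm.* The first is the standard equality case of $\langle Y,J\rangle\le\|Y\|_2\|J\|_*$. Its use for uniqueness corresponds to the simultaneous polarization of [10].

**Lemma 2.** Let $\|Y\|_2\le1$. Then $\langle Y,J\rangle=\|J\|_*$ if and only if $J=WY$ for some $W\succeq0$ with $WYY^\top=W$. In that case $W^2=JJ^\top$.

*Proof.* Let $J=\sum_i s_ip_iq_i^\top$ be a thin SVD. Equality forces $p_i^\top Yq_i=1$, hence $Yq_i=p_i$ and $Y^\top p_i=q_i$. Take $W=\sum_i s_ip_ip_i^\top$. Conversely, the stated conditions give $JJ^\top=W^2$ and $\langle Y,J\rangle=\operatorname{tr}W$. ∎

**Lemma 3** ([4, Theorem 4.3]). Every minimizer of R-LRR satisfies $Z=VV^\top Z$.

Indeed, replacing $Z$ by $VV^\top Z$ preserves $XZ$, and it strictly decreases the nuclear norm unless $Z$ is unchanged. This argument does not depend on the loss.

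### B. Subspace Segmentation with Noisy Data: Uniqueness and Spectrum

**Theorem 4.** The following hold for every $X\ne0$ and every $\lambda>0$.

(a) If $\lambda\notin\Lambda_n(\Sigma)$, then R-LRR has a unique minimizer.

(b) For every minimizer $Z$ there are $r\times r$ matrices $W,M,K$ with

$$W\succeq0,\qquad M\succeq0,\qquad K=W+MA,\qquad \|K\|_2\le1,\tag{1}$$

$$ZZ^\top=VW^2V^\top,\qquad V^\top ZV=WK.\tag{2}$$

Thus, apart from $n-r$ zeros, the singular values of $Z$ are the eigenvalues of $W$, and the eigenvalues of $Z$ are those of $WK$.

(c) Every minimizer $Z$ satisfies, with $s=\operatorname{rank}(X-XZ)$,

$$\|Z\|_2\le1+\frac2\pi\ln(1+5\ln\kappa),\qquad \|Z\|_2\le1+\frac4\pi+\frac2\pi\ln\min\{r,s+1\}.\tag{3}$$

(d) The projector $VV^\top$ is a minimizer if and only if $\lambda\ge\lambda_0$. It is the only minimizer if $\lambda>\lambda_0$.

For example, $\kappa\le10^{16}$ gives $\|Z\|_2<4.4$, whatever the dimensions, the noise and $\lambda$. Two corollaries follow directly.

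**Corollary 5 (The Noiseless Theorem of [2]).** The unique minimizer of LRR is $VV^\top$.

*Proof.* Take $\lambda>\lambda_0$. On the feasible set of LRR, which contains $VV^\top$, the objectives of LRR and R-LRR coincide. Apply (d). ∎

**Corollary 6 (Spectra in the Unit Interval).** Let $Z$ minimize R-LRR. If $\kappa=1$, then all singular values and eigenvalues of $Z$ lie in $[0,1]$. For any $\kappa$, if $Z$ is symmetric, then $0\preceq Z\preceq I$.

*Proof.* If $\kappa=1$, then $A$ is scalar, and (1) gives $0\preceq W\preceq K\preceq I$. The eigenvalues of $WK$ are those of $K^{1/2}WK^{1/2}$, so they lie in $[0,1]$.

If $Z$ is symmetric, then $WK$ is symmetric, and $W=|WK|$ by (2). Let $WKx=\mu x$ with $x\ne0$ and $\mu\ne0$. Then $x^\top W=|\mu|x^\top$, so $x^\top K=\operatorname{sgn}(\mu)x^\top$. Hence $\operatorname{sgn}(\mu)-|\mu|$ is an eigenvalue of $MA$. This matrix is similar to $A^{1/2}MA^{1/2}\succeq0$, so $0<\mu\le1$. ∎

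The proof of Theorem 4 rests on two lemmas. Let $Y=[y_1,\dots,y_n]\in\mathbb R^{r\times n}$, $W\succeq0$ and $D=\operatorname{Diag}(d_1,\dots,d_n)\succeq0$. Call $(Y,W,D)$ a *certificate* if

$$\|Y\|_2\le1,\qquad y_j^\top Ay_j\le\lambda^2\quad\text{for all }j,\tag{4}$$

$$WYY^\top=W,\qquad y_j^\top Ay_j=\lambda^2\ \text{ whenever }d_j>0,\qquad V^\top=WY+AYD.\tag{5}$$

**Lemma 7.** A certificate exists, and every certificate gives a minimizer $VWY$. If $Y$ belongs to a certificate, then every minimizer comes from a certificate with that same $Y$.

*Proof.* By Lemma 3 we may write $Z=VJ$. Put $E=\Sigma(V^\top-J)$. If $Y$ satisfies (4), the objective obeys

$$\|J\|_*+\lambda\|E\|_{2,1}\ \ge\ \langle Y,J\rangle+\langle\Sigma^{-1}Y,E\rangle=\langle Y,V^\top\rangle.$$

By Lemma 2 and the equality case of Cauchy–Schwarz, equality holds exactly when $J=WY$ and $E=\Sigma^{-1}YD$ for a certificate $(Y,W,D)$.

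At a minimizer, the subdifferential sum rule supplies $Y\in\partial\|J\|_*$ with $\Sigma^{-1}Y\in\lambda\,\partial\|E\|_{2,1}$. This $Y$ satisfies (4) and gives equality. The lower bound does not depend on $J$, so once it is attained, it is attained precisely at the minimizers. ∎

The next lemma uses the standard Fourier method for Schur multipliers. Part (ii) follows from Mathias [12]; we include a short proof.

**Lemma 8.** Let $u$ be a real unit vector, and let $t_1,\dots,t_r$ be real.

(i) If the $t_i$ lie in an interval of length $\ell$, then
$$\big\|\big(u_iu_j\tanh\tfrac{t_i-t_j}2\big)_{ij}\big\|_*\le\frac2\pi\ln\Big(1+\frac{e\pi\ell}4\Big).$$

(ii) If all $t_i\in\{1,\dots,m\}$, then
$$\big\|\big(u_iu_j\operatorname{sgn}(t_i-t_j)\big)_{ij}\big\|_*\le\frac4\pi+\frac2\pi\ln m.$$

*Proof.* For $\xi\ge0$, the matrix $R_\xi=(u_iu_j\sin\xi(t_i-t_j))$ equals $pq^\top-qp^\top$, where $p_i=u_i\sin\xi t_i$ and $q_i=u_i\cos\xi t_i$. Hence $\|R_\xi\|_*\le2\|p\|\|q\|\le1$.

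(i) Translate so that $|t_i|\le\ell/2$. Then also $\|R_\xi\|_*\le2\|p\|\le\xi\ell$. The classical integral
$$\tanh\frac t2=2\int_0^\infty\frac{\sin\xi t}{\sinh\pi\xi}\,d\xi$$
bounds the required norm by $\phi(\ell)=2\int_0^\infty\min\{1,\xi\ell\}/\sinh(\pi\xi)\,d\xi$. We have $\phi(0)=0$ and
$$\phi'(\ell)=2\int_0^{1/\ell}\frac{\xi\,d\xi}{\sinh\pi\xi}\le\min\Big\{\frac12,\frac2{\pi\ell}\Big\}.$$
Put $x=\pi\ell/4$. Integration shows that $\frac\pi2\phi(\ell)$ is at most $x$ for $x\le1$, and at most $1+\ln x$ for $x\ge1$. In both cases it is at most $\ln(1+ex)$.

(ii) Put $\theta_l=(2l-1)\pi/m$ for $1\le l\le m$. For $k\ge1$,
$$\cot(\theta/2)\sin k\theta=1+2\sum_{j=1}^{k-1}\cos j\theta+\cos k\theta.$$
Also $\sum_l\cos j\theta_l=0$ for $0<j<m$. Therefore $\operatorname{sgn}k=\frac1m\sum_l\cot(\theta_l/2)\sin k\theta_l$ for integers $|k|<m$. The required norm is thus at most
$$\frac1m\sum_l|\cot(\theta_l/2)|\le\frac4\pi\sum_{l\le m/2}\frac1{2l-1}\le\frac4\pi+\frac2\pi\ln m.\qquad∎$$

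*Proof of Theorem 4.*

**(Uniqueness.)** Suppose there are two distinct minimizers. By Lemma 7 they have certificates $(Y,W,D)$ and $(Y,W',D')$, with $\Delta=W'-W\ne0$. Put $T=D-D'=\operatorname{Diag}(t_j)$ and $H=YTY^\top$. By (5),
$$\Delta Y=AYT,\qquad\text{and hence}\qquad \Delta=\Delta YY^\top=AH.$$
Since $\Delta$, $A$ and $H$ are symmetric, $H$ commutes with $A$. Substituting $\Delta=AH$ in the first equation gives $HY=YT$, that is, $Hy_j=t_jy_j$ for every $j$.

Choose a nonzero eigenvalue $t$ of $H$. Let $\Pi$ be its spectral projector, and let $\mathcal J=\{j:t_j=t\}$. Then $\Pi y_j=y_j$ for $j\in\mathcal J$, and $\Pi y_j=0$ otherwise. From $t\Pi=\Pi H\Pi$ we obtain
$$\Pi=\sum_{j\in\mathcal J}y_jy_j^\top.$$
For $j\in\mathcal J$, at least one of $d_j,d_j'$ is positive, so $y_j^\top Ay_j=\lambda^2$. Thus $\operatorname{tr}(A\Pi)=|\mathcal J|\lambda^2$.

Since $\Pi$ commutes with $A$, this trace equals $\sum_{i\in\mathcal I}a_i$ for a set $\mathcal I$ with $1\le|\mathcal I|=\operatorname{rank}\Pi\le|\mathcal J|\le n$. Hence $\lambda\in\Lambda_n(\Sigma)$.

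**(Canonical form.)** Let $Z=VWY$ come from a certificate. Put $K=YV$ and $M=YDY^\top$. Then $\|K\|_2\le1$ and $M\succeq0$, and (5) gives
$$K=Y(Y^\top W+DY^\top A)=W+MA.$$
Both identities in (2) follow at once. Since $X-XZ=U\Sigma^{-1}YD$, we also have $\operatorname{rank}M\le s$.

**(Norm bounds.)** Let $u$ be a unit top eigenvector of $W$. Suppose that $P$ is skew-symmetric and $\langle MA,uu^\top+P\rangle\ge0$. Then
$$\|Z\|_2=\langle W,uu^\top+P\rangle\le\langle K,uu^\top+P\rangle\le1+\|P\|_*.\tag{6}$$
We make two choices of $P$.

First take $P_{ij}=u_iu_j(a_i-a_j)/(a_i+a_j)$. Then
$$\langle MA,uu^\top+P\rangle=2\sum_{i,j}\frac{M_{ij}}{a_i+a_j}(a_iu_i)(a_ju_j)\ge0,$$
because $(M_{ij}/(a_i+a_j))_{ij}=\int_0^\infty e^{-\xi A}Me^{-\xi A}\,d\xi\succeq0$. Apply Lemma 8(i) with $t_i=\ln a_i$ and $\ell=2\ln\kappa$. Since $e\pi/2<5$, this gives the first bound in (3).

Next, $N=MA$ has nonnegative real eigenvalues and rank at most $s$. Choose an orthonormal basis that starts with a basis of $\ker N$ and in which $N$ is upper triangular. Give the basis vectors nondecreasing labels $t_i\in\{1,\dots,m\}$, using one label for all the kernel vectors and a new label for each later vector. This needs only $m\le\min\{r,s+1\}$ labels.

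In this basis take $P_{ij}=u_iu_j\operatorname{sgn}(t_i-t_j)$. If $i\ne j$ and $N_{ij}\ne0$, then $t_i<t_j$, so $(uu^\top+P)_{ij}=0$. Therefore
$$\langle N,uu^\top+P\rangle=\sum_iN_{ii}u_i^2\ge0.$$
Now (6) and Lemma 8(ii) give the second bound.

**(Threshold.)** If $\lambda\ge\lambda_0$, then $(V^\top,I,0)$ is a certificate. If $\lambda>\lambda_0$, every certificate with $Y=V^\top$ has $D=0$, and so it gives $Z=VV^\top$. Conversely, a certificate for $VV^\top$ has $W=I$ and $Y=V^\top$, and then (4) gives $\lambda\ge\lambda_0$. ∎

**Remark 9.** The proof gives two further extensions.

First, (a) holds for $\min_Z\|Z\|_*+\lambda\|B-XZ\|_{2,1}$, where $B$ is any matrix with $n$ columns and $X$ serves as a dictionary. A common subgradient $Q=[q_1,\dots,q_n]$ of the loss gives $Y=\Sigma U^\top Q$ and residuals $QD$ and $QD'$. Hence $U\Sigma\Delta Y=QT$. This implies $\Delta Y=AYT$. It also shows that $q_j$ lies in the range of $U$ whenever $t_j\ne0$, so that $y_j^\top Ay_j=\lambda^2$ for those $j$. The rest of the argument is unchanged. With the identity as dictionary, Outlier Pursuit [13] therefore has a unique solution unless $\lambda^2=k/m$ for integers $1\le k\le m\le n$.

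Second, (b) and (c) hold for every finite convex loss that is invariant under left multiplication by orthogonal matrices. At a minimizer, choose a subgradient $Q$ of the reduced loss at $E$ with $Y=\Sigma Q\in\partial\|J\|_*$. Invariance gives $\langle Q,OE\rangle\le\langle Q,E\rangle$ for all orthogonal $O$, so $QE^\top\succeq0$. Then (1) holds with $K=YV$ and $M=\Sigma QE^\top\Sigma$.

### C. Sharpness of the Guarantees

**Theorem 10.** Let $\Sigma$ be any positive diagonal matrix.

(a) For every $\lambda\in\Lambda(\Sigma)$ there are data with singular values $\Sigma$ for which R-LRR has more than one minimizer.

(b) Suppose (1) holds with $M\succ0$ and $\|K\|_2<1$. Then there are data with singular values $\Sigma$, and a $\lambda>0$, for which R-LRR has a unique minimizer, and this minimizer satisfies (2).

(c) If $\Sigma$ is not scalar, then both negative and nonreal eigenvalues occur among the unique minimizers for data with singular values $\Sigma$.

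(d) There is an absolute constant $C$ with the following property. For every $r\ge1$, $\kappa_0\ge1$ and $\varsigma\in\{1,-1\}$, there are data of rank $r$ with $\kappa\le\kappa_0$, and a $\lambda>0$, whose unique minimizer has a real eigenvalue $\mu$ with
$$\varsigma\mu\ge\frac2\pi\ln\min\{r,1+\ln\kappa_0\}-C.$$

*Proof.* **(Exceptional parameters.)** Let $\lambda^2=\operatorname{tr}(A_{\mathcal I})/m$, where $A_{\mathcal I}$ is the principal submatrix indexed by $\mathcal I$. Every real symmetric matrix is orthogonally similar to one with constant diagonal. Hence there is $V_1\in\mathbb R^{m\times|\mathcal I|}$ with orthonormal columns such that every diagonal entry of $V_1A_{\mathcal I}V_1^\top$ is $\lambda^2$.

For the data $\Sigma_{\mathcal I}V_1^\top$, the triple $(V_1^\top,I-\delta A_{\mathcal I},\delta I)$ is a certificate for every small $\delta\ge0$. These certificates give distinct minimizers. Append the remaining singular values as a diagonal block; a direct sum of certificates is a certificate.

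**(Realization.)** Put $M_2=M^2+A^{-1}(I-K^\top K)A^{-1}\succ M^2$. We seek $Y$ and a diagonal $D\succeq0$ that satisfy the column conditions in (4) and (5), together with
$$YY^\top=I,\qquad YDY^\top=M,\qquad YD^2Y^\top=M_2.\tag{7}$$

Choose $\eta\in(0,1)$ so close to $1$ that $B=M_2/\eta-M^2/\eta^2\succeq0$. For large $\tau$, the matrix
$$\begin{bmatrix}M/\eta&B^{1/2}\\B^{1/2}&\tau I\end{bmatrix}$$
is positive definite. Let $\delta_l>0$ be its eigenvalues, with orthonormal eigenvectors. Let $z_l$ be $\sqrt\eta$ times the first $r$ coordinates of the $l$th eigenvector, and discard any $z_l=0$. Then
$$\sum_lz_lz_l^\top=\eta I,\qquad\sum_l\delta_lz_lz_l^\top=M,\qquad\sum_l\delta_l^2z_lz_l^\top=M_2.$$

Take $\lambda\notin\Lambda(\Sigma)$ so small that all $\rho_l=z_l^\top Az_l/\lambda^2$ are at least $1$. Put $m_l=\lceil\rho_l\rceil$ copies of $z_l/\sqrt{\rho_l}$ among the columns of $Y$. Each copy $y$ satisfies $y^\top Ay=\lambda^2$.

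Give these copies nonnegative weights $d_j$ with sum $\rho_l\delta_l$ and sum of squares $\rho_l\delta_l^2$. This is possible because, for that sum, the sum of squares takes every value in $[\rho_l^2\delta_l^2/m_l,\ \rho_l^2\delta_l^2]$. The last two equations of (7) now hold.

The columns chosen so far satisfy $\sum_jy_jy_j^\top\to\eta I$ as $\lambda\to0$. For small $\lambda$ we can therefore reach $YY^\top=I$ by adding finitely many columns with $y^\top Ay\le\lambda^2$ and weight zero.

Define $V^\top=WY+AYD$. By (7),
$$V^\top V=W^2+WMA+AMW+AM_2A=K^\top K+A(M_2-M^2)A=I.$$
Thus $X=\Sigma V^\top$ has singular values $\Sigma$, and $(Y,W,D)$ is a certificate with $YV=K$. The minimizer is unique by Theorem 4(a).

**(Negative and nonreal eigenvalues.)** By (b), it suffices to find $W\succeq0$ and $M\succ0$ for which $W(W+MA)$ has the required eigenvalue. Scaling both matrices by a small positive factor then ensures $\|K\|_2<1$.

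Assume $a_1\ne a_2$. On the first two coordinates take $W=vv^\top+\epsilon I$ and $M=\mathbf 1\mathbf 1^\top+\epsilon I$, where $v=(\sqrt{a_1},\sqrt{a_2})^\top$. On the remaining coordinates take $W=0$ and $M=I$. At $\epsilon=0$, the leading block of $K$ has determinant
$$-\sqrt{a_1a_2}\,(\sqrt{a_1}-\sqrt{a_2})^2<0.$$
For small $\epsilon>0$, the leading block of $WK$ therefore has negative determinant, and hence a negative eigenvalue.

For nonreal eigenvalues, choose $0\prec W\prec I$ that does not commute with $A$. The Lyapunov equation $MA+AM=2(W^{-1}-W)$ has a solution $M\succ0$. Then $WK=I+WR$, where $R=(MA-AM)/2$ is skew-symmetric. If $R=0$, then $W^{-1}-W$ commutes with $A$. So does $W$, because $x\mapsto x^{-1}-x$ is injective on $(0,\infty)$, and this is a contradiction. Hence $WR$ is similar to the nonzero skew-symmetric matrix $W^{1/2}RW^{1/2}$, and $WK$ has nonreal eigenvalues.

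Part (d) is proved in Appendix A. ∎

### D. Robust LRR-PSD: Where the Equivalence Ends

**Theorem 11.** (a) R-LRR and R-LRR-PSD have the same optimal value if and only if R-LRR has a symmetric minimizer. This holds for all $\lambda\ge\lambda_0$. If $\lambda_0\notin\Lambda_n(\Sigma)$, it fails throughout some interval $(\lambda_0-\epsilon,\lambda_0)$.

(b) Every minimizer of R-LRR-PSD satisfies $\|Z\|_2\le r$. For every $r=3k$ with $k\ge2$, there are data of rank $r$, and a $\lambda>0$, for which every minimizer of R-LRR-PSD has an eigenvalue greater than $\max\{1,r/12\}$.

*Proof.* The first two assertions of (a) follow from Corollary 6 and Theorem 4(d).

Suppose that a symmetric minimizer $Z=VWY$ of R-LRR has rank $r$. By Corollary 6 and (2), $Z=VWV^\top$ with $W\succ0$. Thus $Y=V^\top$, and (4) gives $\lambda\ge\lambda_0$. Symmetric minimizers for $\lambda<\lambda_0$ therefore have rank less than $r$.

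If they existed along a sequence $\lambda\uparrow\lambda_0$, a subsequence would converge, by (3), to a minimizer at $\lambda_0$ of rank less than $r$. When $\lambda_0\notin\Lambda_n(\Sigma)$, the only minimizer at $\lambda_0$ is $VV^\top$, a contradiction.

In (b), comparison with $VV^\top$ gives $\operatorname{tr}Z\le r$. The examples are constructed in Appendix B. ∎

## III. Summary and Outlook

The three conclusions of the noiseless theorem behave differently under the $\ell_{2,1}$ loss. Uniqueness survives for all data, outside finitely many explicit parameters. Confinement of the spectrum to $[0,1]$ survives for whitened data and for symmetric minimizers; in general it is replaced by the sharp bound (3). Equivalence with LRR-PSD can fail as soon as the noise term becomes active.

The examples above are worst-case constructions and may need many samples, so they do not conflict with the experiments in [2]. We have not settled uniqueness for R-LRR-PSD when $\lambda\le\lambda_0$. Our arguments also do not cover the entrywise $\ell_1$ loss, which is not rotation invariant.

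## Appendix

### A. Proof of Theorem 10(d)

For a square matrix $K$, let $\mathcal S(K)$ be the symmetric matrix that agrees with $K$ on and below the diagonal. The map $\mathcal S$ is linear and fixes symmetric matrices. It satisfies $\|\mathcal S(K)\|_2\le\sqrt2\|K\|_F$.

**(Choice of singular values.)** Fix $\Gamma>1$ so large that $\sum_{k\ge1}4\Gamma^{k/2}/(\Gamma^k-1)<1/80$. Let $a_j=\Gamma^j$ for $1\le j\le m$. Given $K\in\mathbb R^{m\times m}$ with $\|K\|_2<1$, define
$$M_{ii}=\frac1{80a_i},\qquad M_{ij}=\frac{K_{ij}-K_{ji}}{a_j-a_i}\quad(i\ne j),\qquad W=K-MA.$$
Both $M$ and $W$ are symmetric.

The entries of $A^{1/2}MA^{1/2}$ and of $W-\mathcal S(K)$ at distance $k\ge1$ from the diagonal have modulus at most $2\Gamma^{k/2}/(\Gamma^k-1)$. Their diagonal entries are $1/80$ and $-1/80$, respectively. Gershgorin's theorem gives
$$M\succ0,\qquad\|W-\mathcal S(K)\|_2\le1/40.\tag{8}$$

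**(A Toeplitz pair.)** On $(0,2\pi)$ put
$$g=1-\frac\theta\pi=\frac2\pi\sum_{k\ge1}\frac{\sin k\theta}k,\qquad h=-\frac2\pi\ln\Big(2\cos\frac{\pi g}2\Big)=\frac2\pi\sum_{k\ge1}\frac{\cos k\theta}k.$$
Let $\psi=1-g^2+\mathrm ig$ and $\omega=1-g^2+h$. Then $|\psi|\le1$. Also $\omega\ge1/10$, by three cases:

- If $|g|\le2/3$, then $\omega\ge5/9-(2/\pi)\ln2>0.11$.
- If $2/3\le|g|\le0.9$, then $h\ge0$ and $1-g^2\ge0.19$.
- If $|g|\ge0.9$, then $h>0.7$.

For $k\ne0$, the $k$th Fourier coefficients of $\psi$ and $\omega$ are
$$-\frac2{\pi^2k^2}+\frac1{\pi k}\qquad\text{and}\qquad-\frac2{\pi^2k^2}+\frac1{\pi|k|}.$$
They are real and have modulus at most $1/|k|$. The coefficients of $\psi$ and $\omega$ agree for all $k\ge0$.

Put $\delta=1/800$ and $L=\lceil\delta^2m\rceil$. Let $\psi_L$ and $\omega_L$ be the Fejér means, obtained by multiplying the $k$th coefficients by $(1-|k|/L)_+$. For a trigonometric polynomial $f$, write $T(f)=(\hat f_{i-j})_{i,j\le m}$. Set
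$$K_0=T(\psi_L),\qquad W_0=T(\omega_L),\qquad w=\omega_L(0).$$
The Fejér kernel is positive, $0\le1-g^2\le1$, and the Fejér mean of $h$ is largest at $0$. Hence $\psi_L(0)\in[0,1]$ and
$$\|K_0\|_2\le1,\qquad\mathcal S(K_0)=W_0,\qquad\tfrac1{10}I\preceq W_0\preceq(w+1)I,\qquad w\ge\tfrac2\pi(\ln L-1).$$

Let $u=\mathbf 1/\sqrt m$ and $\Pi=I-uu^\top$. For $f\in\{\psi_L,\omega_L\}$ put $T'=T(f)-f(0)I$. A shift by $k$ places changes $u$ by a vector of length $\sqrt{|k|/m}$. Therefore
$$\|T'u\|,\ \|T'^\top u\|\le\sum_{0<|k|<L}\frac1{\sqrt{|k|m}}\le4\delta.$$
It follows that
$$T(f)=f(0)uu^\top+\Pi T(f)\Pi+\Delta_f,\qquad\|\Delta_f\|_F\le8\delta,\tag{9}$$
where $\Delta_f=uu^\top T'+\Pi T'uu^\top$.

**(Isolating an eigenvalue.)** Assume that $m$ is large enough for $w\ge32$. Put $\alpha=1-16/w$ and $\beta=1-8/w$, and define
$$K=\varsigma\beta uu^\top+\alpha\Pi K_0\Pi.$$
Then $\|K\|_2<1$. By (9), $K=\alpha K_0+\tau uu^\top-\alpha\Delta_{\psi_L}$, where $\tau=\varsigma\beta-\alpha\psi_L(0)\in[-2,2]$.

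Apply $\mathcal S$ and use (9) for $\omega_L$. We find that $\mathcal S(K)$ is within $8(1+\sqrt2)\delta\le1/40$, in operator norm, of
$$W_1=(\alpha w+\tau)uu^\top+\alpha\Pi W_0\Pi\succeq\tfrac1{20}I.$$
The matrix $W$ in (8) therefore satisfies $\|W-W_1\|_2\le1/20$. In particular $W\succeq0$, so Theorem 10(b) applies.

The product $W_1K$ is block diagonal with respect to $\mathbb Ru\oplus u^\perp$. Its first block is $\mu_0=\varsigma\beta(\alpha w+\tau)$, and $\varsigma\mu_0\ge\alpha\beta w-2$. Its second block has norm at most $\alpha^2w+1$. These two bounds differ by $8\alpha-3\ge1$. Hence the resolvent of $W_1K$ has norm at most $2$ on the circle $|z-\mu_0|=1/2$.

Since $\|WK-W_1K\|_2\le1/20$, no eigenvalue crosses this circle along the segment from $W_1K$ to $WK$. So $WK$ has exactly one eigenvalue $\mu$ inside the circle. It is real because $WK$ is real, and
$$\varsigma\mu\ge w-27\ge\tfrac2\pi\ln m-O(1).$$

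**(Conclusion.)** Choose $m=\min\{r,\,1+\lfloor2\ln\kappa_0/\ln\Gamma\rfloor\}$. Append $r-m$ coordinates on which $a_j=\Gamma$, $W=0$ and $K=I/2$. The condition number is $\Gamma^{(m-1)/2}\le\kappa_0$, and $m$ is at least a fixed positive multiple of $\min\{r,1+\ln\kappa_0\}$. Theorem 10(b) supplies the data.

If $w<32$, then $m$ is bounded by an absolute constant. In that case take $W=0$ and $K=I/2$ on all coordinates, and enlarge $C$. ∎

### B. Proof of Theorem 11(b)

We use the positive real lemma [14] in the following form. Let $p$ be a real, strictly proper rational function of degree $q\ge1$ that is analytic with $\operatorname{Re}p\ge0$ on $\operatorname{Re}t\ge1/2$. Then
$$p(t)=b^\top(tI-N')^{-1}b\quad\text{for some }b\in\mathbb R^q\text{ and }N'\in\mathbb R^{q\times q}\text{ with }N'+N'^\top\preceq I.$$
This is the usual statement applied to $p(t+1/2)$, in coordinates where the storage matrix is the identity.

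**(A matrix with positive spectrum.)** Let
$$\Psi(x)=(1-x)(6-x)(7-x)=30(1-x)+(1-x)^2(12-x).$$
On $|x|=1$ we have $\operatorname{Re}(1-x)=|1-x|^2/2$ and $|12-x|\le13$. Hence $\operatorname{Re}\Psi\ge0$ on the unit circle, and so on the closed unit disc. Also $\Psi(7)=0$ and $\Psi'(7)<0$.

Put
$$f=\frac1{2(7^{1/k}-1)}-\frac14,\qquad\varphi(t)=\gamma\,\Psi\bigg(\Big(\frac{t-3/4}{t-1/4}\Big)^k\bigg).$$
For $k\ge2$ we have $f>0$. The inequality $1/(e^x-1)\ge1/x-1/2$ for $x>0$ gives $1+f>k/4=r/12$.

At $t=-f$ the argument of $\Psi$ equals $7$ and has positive derivative. We may therefore choose $\gamma>0$ so that $\varphi(-f)=0$ and $\varphi'(-f)=-1$. Moreover $\varphi(\infty)=0$, and $\operatorname{Re}\varphi\ge0$ on $\operatorname{Re}t\ge1/2$. The only pole of $\varphi$ is at $1/4$, and it has order $r=3k$. Consequently
$$\frac{t+f+\varphi(t)}{(t+f)^2}=\frac{\nu(t)}{(t-1/4)^r},$$
where $\nu$ is a monic polynomial of degree $r-1$ with $\nu(1/4)\ne0$.

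The function
$$p(t)=t+f-\frac{(t-1/4)^r}{\nu(t)}=\frac{(t+f)\varphi(t)}{t+f+\varphi(t)}$$
is strictly proper and has degree $r-1$. On $\operatorname{Re}t\ge1/2$ it is analytic, and
$$\operatorname{Re}p=\frac{|t+f|^2\operatorname{Re}\varphi+|\varphi|^2\operatorname{Re}(t+f)}{|t+f+\varphi|^2}\ge0.$$
Take $b\ne0$ and $N'$ from the positive real lemma. The realization is minimal, so $\det(tI-N')=\nu(t)$. By the Schur complement formula,
$$N=\begin{bmatrix}-f&b^\top\\b&N'\end{bmatrix}\tag{10}$$
has characteristic polynomial $\nu(t)(t+f-p(t))=(t-1/4)^r$.

Perturb the diagonal of a real triangular form of $N$ to obtain an arbitrarily close matrix with distinct positive eigenvalues. Its off-diagonal row $b_1^\top$ and column $b_2$ are close to $b^\top$ and $b$. Since $b\ne0$, there is a symmetric $H$ close to $I$ with $Hb_2=b_1$. Conjugation by $1\oplus H^{1/2}$ restores the form (10).

We may thus assume that (10) has distinct positive eigenvalues, that $N'+N'^\top\prec2I$, and that $1+f>\max\{1,r/12\}$.

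**(A weighted problem.)** Put $u=e_1$, $Z_0=(1+f)uu^\top$ and $F=I-Z_0$, and define
$$Y=\begin{bmatrix}1&-b^\top/\sqrt f\\b/\sqrt f&N'\end{bmatrix},\qquad S=I-\frac{Y+Y^\top}2.$$
Then $S\succeq0$ has kernel $\mathbb Ru$, and $FY$ is similar to $N$.

Write $FY=R\Omega R^{-1}$ with $\Omega$ positive diagonal. Then $FY=GD^{-1}$, where $G=R\Omega R^\top\succ0$ and $D=RR^\top\succ0$. After an orthogonal change of coordinates applied to all these objects, we may assume that $D$ is diagonal. The vector $u$ is then not parallel to a coordinate axis, because $u^\top FYu=-f<0$ while $GD^{-1}$ has positive diagonal.

Let $X=G^{1/2}F^{-1}$, $Q=G^{1/2}D^{-1}$ and $c_j=\|Qe_j\|>0$. Then $X^\top Q=Y$ and $XF=QD$. For every $Z\succeq0$,
$$\operatorname{tr}Z+\sum_jc_j\|(X-XZ)e_j\|\ \ge\ \langle S,Z\rangle+\langle Q,X\rangle\ \ge\ \langle Q,X\rangle,\tag{11}$$
with equality at $Z_0$.

Equality at $Z$ requires $Z=zuu^\top$ and $X(I-Z)=QD'$ for some diagonal $D'$. In that case
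$$D^{-1}D'=F^{-1}(I-Z)=I+\frac{z-1-f}{f}\,uu^\top$$
is diagonal, which forces $z=1+f$. So $Z_0$ is the unique minimizer of the left side of (11) over $Z\succeq0$.

**(Removing the weights.)** Put $m_j=\lceil c_j^2/\lambda^2\rceil$. As $\lambda\to0$, the weights $\lambda\sqrt{m_j}$ tend to $c_j$. Minimizers for these weights have trace at most $r$, by comparison with $Z=I$. By compactness and uniqueness, they all tend to $Z_0$. Fix $\lambda$ so small that all of them have operator norm greater than $\max\{1,r/12\}$.

Let $B$ be the matrix whose columns are $m_j$ copies of $e_j/\sqrt{m_j}$, for $j=1,\dots,r$. Then $BB^\top=I$. Consider R-LRR-PSD for the rank-$r$ data $XB$.

For $Z'\succeq0$, put $Z=BZ'B^\top$. We have
$$\operatorname{tr}Z\le\operatorname{tr}Z',\qquad X-XZ=(XB-XBZ')B^\top.$$
By the triangle inequality, the objective with weights $\lambda\sqrt{m_j}$ at $Z$ is at most the R-LRR-PSD objective at $Z'$. Conversely, for any $Z\succeq0$, the two objectives agree at $Z$ and $B^\top ZB$.

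Hence every minimizer $Z'$ of R-LRR-PSD yields a weighted minimizer $BZ'B^\top$, and
$$\|Z'\|_2\ge\|BZ'B^\top\|_2>\max\{1,r/12\}.\qquad∎$$
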